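\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question*}{Question}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\kobl}{k_{\mathrm{obl}}}

\title{Adversarial Laws of Large Numbers with Deletions:\\
A Quadratic Price for Dimension and an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev (2021) proved that a bounded sample can represent an adversarial stream exactly when the family of statistics has finite Littlestone dimension $d$, and that $O(d/\eps^2)$ items then suffice. We ask what becomes of this law when the sampler may delete items.

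Let $v$ be the VC dimension, $n$ the length of the stream, and $\ell=\log\min\{n,d\}$. Throughout the range $C\log(1/\eps)\le v\le\ell$, the worst-case sample size is $\widetilde\Theta(v^2\ell/\eps^2)$. Thus the dependence on $d$ becomes logarithmic, and the price is a \emph{quadratic} dependence on $v$, which no sampler can avoid.

For samplers that do not look at the items we prove a trichotomy: for each family the sample size is $\Theta(1)$, or $\log n\cdot(\log\log n)^{\Theta(1)}$, or $\Theta(n)$. One factor of $\log\log n$ is necessary for every family in the middle class, and two are necessary for some families of VC dimension $O(\log\log\log n)$. For unrestricted samplers the characterization by Littlestone dimension fails: one linear order admits a bounded sample, although two linear orders do not.
\end{abstract}

\section{Introduction}

A sample that is collected in public can be attacked. Each decision to keep or reject an item tells the environment something, and the environment can use this to choose the items that follow. The attack is most effective when the decisions are final. A sampler that is allowed to delete has a defense: it can keep an item for a while, and postpone the decision until the adversary has committed to more of the stream. Postponing takes space. In this work we determine how much.

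\subsection{Adversarial Sampling with Deletions}

We use the game of Ben-Eliezer and Yogev \cite{BY}. Fix a family $\E$ of subsets of a domain $X$, and a horizon $n$ known to both players. Starting from $I_0=\emptyset$, in round $t=1,\dots,n$:
\begin{itemize}
\item The adversary, who has seen $I_1,\dots,I_{t-1}$, presents an item $x_t\in X$.
\item The sampler chooses the set $I_t\subseteq I_{t-1}\cup\{t\}$ of rounds whose items it \emph{holds}.
\end{itemize}
We call $(I_1,\dots,I_n)$ the \emph{schedule}. The sampler has \emph{size} $k$ if $|I_t|\le k$ at all times. The final sample $I_n$ must be nonempty, and its \emph{error} is
\[
\max_{E\in\E}\left|\frac{|\{t\in I_n:x_t\in E\}|}{|I_n|}-\frac{|\{t\le n:x_t\in E\}|}{n}\right|.
\]
Both players may use arbitrary randomized strategies. In particular, the sampler may remember a deleted item, but cannot bring it back into the sample. A sampler is \emph{oblivious} if its schedule depends only on its own coins, as in reservoir sampling. The adversary is always adaptive.

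\paragraph{The Story without Deletions.}
Alon et al.\ \cite{ALLN} showed that a sample size independent of $n$ is achievable if and only if $d=\Ldim(\E)$ is finite. Every sampler that never deletes needs $\Omega(d)$ items, and oblivious samplers achieve $O(d/\eps^2)$. They also remark, without proof, that deletions add little power and leave the characterization intact \cite[Section 2.3]{ALLN}. That remark is our starting point.

\begin{question*}[Main Question]
Which families obey an adversarial uniform law of large numbers when the sampler may delete? How does the sample size depend on the VC and Littlestone dimensions, and does it help to look at the items?
\end{question*}

\section{Main Results}

\begin{definition}
Let $k(\E,\eps,n)$ be the least size of a sampler whose expected error is at most $\eps$ against every adversary. Define $\kobl(\E,\eps,n)$ in the same way for oblivious samplers.
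\end{definition}

Expected error $\eps\delta$ gives error at most $\eps$ with probability $1-\delta$, and the latter gives expected error at most $\eps+\delta$. Throughout, $0<\eps\le10^{-3}$, logarithms are in base $2$, and $c,C>0$ are universal constants. For $1\le d\le\infty$ we write
\[
\ell=\max\bigl\{1,\lfloor\log\min\{n,d\}\rfloor\bigr\}.
\]

\subsection{The Sample Size}

\begin{theorem}[A Quadratic Law]\label{thm:main}\leavevmode
\begin{enumerate}
\item Every family with VC dimension at most $v$ and Littlestone dimension at most $d$, where $v,d\ge1$, satisfies
\[
k(\E,\eps,n)\le\kobl(\E,\eps,n)\le C\,\frac{v^2\ell}{\eps^2}\,\log^2\frac{v\ell}{\eps}.
\]
\item Whenever $C\log(1/\eps)\le v\le\ell$, some such family satisfies
\[
k(\E,\eps,n)\ge c\,\frac{v^2\ell}{\eps^2}.
\]
A deterministic adversary forces error greater than $\eps$ on every smaller sampler, with probability $1$.
\end{enumerate}
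\end{theorem}

The lower bound exceeds the statistical rate $v/\eps^2$ by a factor of $v\ell$. Hence the overhead of robustness grows with the dimension, and there is no general bound of the form ``offline sample size times $\log n$''. The proof also applies to samplers that put arbitrary nonnegative weights on their final sample.

\subsection{Oblivious Samplers}

Without deletions, every family of infinite Littlestone dimension requires $\Omega(n)$ items \cite{ALLN}. With deletions a third rate appears.

\begin{theorem}[A Trichotomy]\label{thm:tri}
Fix $\E$ and $\eps$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $\Ldim(\E)<\infty$ then $\kobl(\E,\eps,n)$ is bounded independently of $n$.
\item If $\Ldim(\E)=\infty$ and $\VC(\E)=v<\infty$ then
\[
\frac{c}{\eps^2}\log n\,\log\log n\ \le\ \kobl(\E,\eps,n)\ \le\ \frac{Cv^2}{\eps^2}\log n\,(\log\log n)^2.
\]
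\item If $\VC(\E)=\infty$ then $\kobl(\E,\eps,n)\ge(1-\eps)n$.
\end{enumerate}
\end{theorem}

In particular, the characterization of \cite{ALLN} survives deletions for oblivious samplers. The second factor of $\log\log n$ in the upper bound is also needed, once the VC dimension is allowed to grow very slowly.

\begin{theorem}[The Square Is Necessary]\label{thm:square}
If $\ell\ge\max\{C,1/\eps\}$, then there is a family with VC dimension at most $C\log\log\ell$ and Littlestone dimension at most $d$ for which
\[
\kobl(\E,\eps,n)\ge c\,\frac{\ell\log^2\ell}{\eps^2}.
\]
\end{theorem}

So for fixed $\eps$ and $\alpha>0$, oblivious samplers admit no bound of the form $\mathrm{poly}(v)\cdot\ell\,(\log\ell)^{2-\alpha}$.

\subsection{Samplers That Look at the Items}

Let $\mathcal T_1$ be the family of half-lines $(-\infty,a]$ in $\mathbb R$. Let $\mathcal T_2$ be the family of half-planes $\{(x,y):x\le a\}$ and $\{(x,y):y\le a\}$ in $\mathbb R^2$. Both have infinite Littlestone dimension.

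\begin{theorem}[One Order versus Two]\label{thm:orders}
For every $n$, a deterministic sampler achieves $k(\mathcal T_1,\eps,n)\le8/\eps$. In contrast, $k(\mathcal T_2,\eps,n)\ge c\,\eps^{-1}\log n$ for $n\ge\eps^{-3}$.
\end{theorem}

Thus, for unrestricted samplers, neither the Littlestone dimension nor the VC dimension characterizes bounded sample size. The property is not even preserved under the union of two families.

\paragraph{What Remains Open.}
We do not have a combinatorial characterization of this property. We also leave open the factor $\log^2(v\ell/\eps)$ in Theorem~\ref{thm:main}, and the factor $\log\log n$ between the two bounds of Theorem~\ref{thm:tri} for a fixed family.

\section{Technical Overview}

\subsection{Upper Bound}

Our sampler is merge-and-reduce with random halving, except that every batch waits before it is halved, for a time proportional to the part of the stream it represents. The usual analysis adds up the errors of the $\ell$ levels. We instead follow the set on which the sampler will eventually make its largest error. A halving biases the estimate of this set only if its coins carry information about the set. At any moment, the trace of the set on the held items has entropy $O(v\log k)$, and all levels share this one budget. Because of the waiting, entropy that is spent on a high level must be carried for a long time. Sorting the held items by age turns this observation into a telescoping sum.

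\subsection{Lower Bounds}

\paragraph{Gains That Add Up.}
A sampler of size $k$ holds only $b\approx k/\ell$ items at a typical time scale. By choosing among a constant number of random candidate sets, the adversary can create a bias of order $1/\sqrt b$ on these items. We want $D$ nested choices to create a bias of $D/\sqrt b$. The obstacle is that each choice uses up randomness that later choices need, and the sampler decides which items these later choices will face.

We represent a candidate as the positive set of a Gaussian field. Each choice raises the field on a whole block of the stream and lowers it on the held items, in such a way that the two changes cancel \emph{exactly in distribution} on the held items. The sampler is therefore left with independent standard Gaussians, however it behaves, while the mean drifts upward on the items it has deleted.

\paragraph{Paying for the Choices.}
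If all candidates make their inner choices at the same time scales, the VC dimension is $O(D)$. Solving $v/\sqrt b\approx\eps$ gives the quadratic law. If different candidates use disjoint ranges of scales, then there is room only for $D\approx\log\ell$, but the VC dimension drops to $O(\log D)$. This gives Theorem~\ref{thm:square}.

\paragraph{The Iterated Logarithm.}
The $b$ items held by an oblivious sampler are $\eps$-biased by chance with probability about $e^{-O(\eps^2b)}$. The adversary has many scales at which to wait for such an accident, and a single linear order is enough to accumulate the accidents. This forces $\eps^2b\gtrsim\log\log n$.

\section{Related Work}

\subsection{Adversarial Sampling}
Ben-Eliezer and Yogev \cite{BY} proved the bound $O(\log|\E|/\eps^2)$ and attacked Bernoulli and reservoir sampling on thresholds. Alon et al.\ \cite{ALLN} replaced $\log|\E|$ by the Littlestone dimension, and we use their theorem to pass from $\log n$ to $\log d$. See \cite{WZ} for a recent survey of robust streaming.

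\subsection{Streaming Algorithms}
Merge-and-reduce for $\eps$-approximations goes back to Matou\v{s}ek \cite{Mat} and was adapted to streams by Bagchi et al.\ \cite{BCEG}. Braverman et al.\ \cite{BHMSSZ} observed that it is adversarially robust. With error $\eps/\log n$ per level it holds $O(v\eps^{-2}\log^3n)$ items, which is the best earlier bound we know for general VC classes. Random halving is used in \cite{ACHPWY,KLL}, where the cancellation of errors is proved for streams fixed in advance.

For quantiles, Greenwald and Khanna \cite{GK} store $O(\eps^{-1}\log\eps n)$ items, and Cormode and Vesel\'y \cite{CV} proved this optimal for deterministic comparison-based algorithms. Our sampler for $\mathcal T_1$ escapes their bound because it compares new items with deleted ones. Our lower bound for $\mathcal T_2$ is an adaptation of their construction: their two indistinguishable streams become the two coordinates of one stream. The idea of charging the sampler for the first half of a block while the second half is played also comes from there.

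\subsection{Information Theory}
Bounding the bias of an adaptively chosen statistic by mutual information is due to Russo and Zou \cite{RZ}; see also \cite{XR}. Lemma~\ref{lem:one} is a martingale version of their bound. Simulating one distribution by selecting among samples from another is the theme of \cite{HJMR}. We need a bounded number of samples and no error, which we obtain from a theorem of Strassen \cite{Str}.

\section{Preliminaries}

\subsection{Dimensions}
The VC dimension of $\E$ is the largest size of a set on which $\E$ realizes all patterns. The Littlestone dimension is the largest depth of a complete binary tree, with internal nodes labeled by points, in which the pattern of left and right turns along each branch is realized by a member of $\E$. In particular, $\Ldim(\E)\le\max_{E\in\E}|E|$. We use three known facts.
\begin{itemize}
\item[(F1)] A family of VC dimension at most $v$ has at most $(em/v)^v$ traces on $m\ge v$ points \cite{Sau}.
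\item[(F2)] If $n\ge2m$, the sampler that keeps a uniformly random $m$-subset of the rounds has error at most $C\sqrt{(\Ldim(\E)+\log(1/\delta))/m}$ with probability $1-\delta$ \cite[Theorem 6.5]{ALLN}.
\item[(F3)] If $\Ldim(\E)=\infty$, then for every $m$ there are $z_1,\dots,z_m\in X$ and $E_1,\dots,E_m\in\E$ with $z_i\in E_j$ if and only if $i\le j$ (Shelah; see \cite{Hod,ALMM}).
\end{itemize}
We write $\Ent$ and $\Inf$ for entropy and mutual information, in nats.

\subsection{Blocks and Crowding}
A \emph{block of level $j$} is a dyadic interval of $2^j$ rounds. In Section~\ref{sec:lil} the whole dyadic grid is translated. Fix a schedule. For a block $P\subseteq[n]$ of level at least $1$, let $S_P$ be the set of rounds in the \emph{first half} of $P$ that are held at the \emph{end} of $P$. Given a parameter $b$, we call $P$ \emph{crowded} if $|S_P|>b$.

\begin{lemma}\label{lem:crowd}
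Every schedule of size $k$ satisfies $\sum_P|P|\,|S_P|\le2kn$, where the sum is over the blocks $P\subseteq[n]$ of all positive levels. Hence a uniformly random round lies in at most $2k/b$ crowded blocks in expectation.
\end{lemma}
\begin{proof}
Fix $t$ and consider the blocks that contain $t$ in their second half. Their first halves are disjoint, and each of their sets $S_P$ is contained in $I_t$. So the sizes of these sets sum to at most $k$. Summing over $t$ counts each block $|P|/2$ times.
\end{proof}

\section{Delayed Halving}\label{sec:upper}

Let $b$ be even and suppose first that $n=b2^h$. Divide the rounds into \emph{epochs} $1,\dots,2^h$ of $b$ rounds each. Append empty epochs up to epoch $2^{h+1}$; the sampler executes these within the last round.

\begin{center}
\fbox{\parbox{.94\textwidth}{
\begin{center}\textbf{The Delayed Halving Sampler}\end{center}
\begin{enumerate}
\item Batch $(0,i)$ consists of the rounds of epoch $i$.
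\item For $0\le j<h$ and $1\le i\le2^{h-j}$, batch $(j,i)$ is halved at the end of epoch $(i+2)2^j$. Its rounds are paired in order of arrival, and an independent fair coin deletes one round of each pair.
\item The survivors of $(j,2i-1)$ and $(j,2i)$ form batch $(j+1,i)$. The final sample is batch $(h,1)$.
\end{enumerate}}}
\end{center}

Every batch is complete before the epoch in which it is halved. At most three batches of each level are present at a time, so the size is at most $k=3b(h+1)$.

\begin{lemma}\label{lem:halving}
If $\VC(\E)\le v\le k$ with $v\ge1$, the expected error of this sampler is at most $Cv\ln(ek/v)/\sqrt b$.
\end{lemma}

\subsection{An Entropy Potential}
We may assume that the adversary is deterministic, so the probability space is finite. Let $E$ be a set that attains the final error. Let $f(s)=\pm\mathbf 1[x_s\in E]$ for $s\in[n]$, with one sign chosen so that the sample overestimates the average of $f$. Let $\sigma_{j,i}$ equal $+1$ on the survivors of batch $(j,i)$, and $-1$ on its deleted rounds. Telescoping over the levels gives
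\begin{equation}\label{eq:error}
n\cdot\mathrm{error}=\sum_{j<h}2^j\sum_i\langle\sigma_{j,i},f\rangle .
\end{equation}

Let $\omega_t$ denote the coins tossed at the end of epoch $t$, and let $\F_t$ be generated by $(\omega_s)_{s<t}$. Let $O_t(a)$ be the set of rounds from epochs at most $t-a$ that are held just before $\omega_t$ is tossed. This set and its items are $\F_t$-measurable. For $t\in\mathbb Z$ and $a\ge1$ define
\[
\Psi_t(a)=\Ent\bigl(f|_{O_t(a)}\mid\F_t\bigr),\qquad
\iota_t(a)=\Inf\bigl(\omega_t;f|_{O_t(a)}\mid\F_t\bigr),\qquad
\psi(a)=\sum_t\Psi_t(a).
\]
All three are nonincreasing in $a$. We have $\Psi_t(a)=0$ unless $1\le t\le2^{h+1}$, so (F1) gives
\begin{equation}\label{eq:budget}
\psi(1)\le2^{h+1}\bigl(\ln2+v\ln(ek/v)\bigr).
\end{equation}
Since $O_{t+1}(a+1)\subseteq O_t(a)$,
\begin{equation}\label{eq:step}
\Psi_{t+1}(a+1)\le\Ent\bigl(f|_{O_t(a)}\mid\F_{t+1}\bigr)=\Psi_t(a)-\iota_t(a).
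\end{equation}

\begin{lemma}[A Single Halving]\label{lem:one}
If $\sigma$ halves a batch of level $j$ at the end of epoch $t$, then
\[
\Ex\langle\sigma,f\rangle\le\sqrt{8b}\,\sum_{m\ge j}\sqrt{\iota_t(2^{m+1})\bigl(\Psi_t(2^{m+1})-\Psi_t(2^{m+2})\bigr)} .
\]
\end{lemma}
\begin{proof}
Condition on $\F_t$. Let $Z$ be the restriction of $f$ to the batch, and let $U_m=f|_{O_t(2^{m+1})}$. The batch lies in $O_t(2^{j+1})$, so $U_j$ determines $Z$. Also $U_m$ determines $U_{m+1}$, and $U_m$ is trivial for large $m$. Therefore
\[
Z=\Ex Z+\sum_{m\ge j}W_m,\qquad W_m=\Ex[Z\mid U_m]-\Ex[Z\mid U_{m+1}],
\]
and the constant term contributes nothing to $\Ex\langle\sigma,Z\rangle$. The coordinates of $Z$ lie in $[-1,1]$, so Pinsker's inequality gives
\[
\Ex\|W_m\|_2^2\le2b\,\Inf(Z;U_m\mid U_{m+1})\le2b\,\Ent(U_m\mid U_{m+1}).
\]
For a fixed vector $w$ we have $\ln\Ex e^{\lambda\langle\sigma,w\rangle}\le\lambda^2\|w\|_2^2$. Apply the variational inequality $\Ex_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\Ex_\mu e^g$, with $\mu$ the law of $\sigma$ and $\nu$ its law given $U_m$. Averaging over $U_m$ yields
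\[
\lambda\,\Ex\langle\sigma,W_m\rangle\le\Inf(\sigma;U_m)+\lambda^2\,\Ex\|W_m\|_2^2\qquad(\lambda>0).
\]
Optimizing $\lambda$ gives $\Ex\langle\sigma,W_m\rangle\le\sqrt{8b\,\Inf(\omega_t;U_m)\Ent(U_m\mid U_{m+1})}$. Now average over $\F_t$ and use Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:halving}}
Put $\Delta_m=\psi(2^m)-\psi(2^{m+3})$, so that $\sum_{m\ge0}\Delta_m\le3\psi(1)$. Summing \eqref{eq:step} over all $t$ and over $2^m\le a<2^{m+1}$ gives
\begin{equation}\label{eq:info}
\sum_t\iota_t(2^{m+1})\le2^{-m}\Delta_m .
\end{equation}
Let $j\le m$ and $0\le r<2^j$. By \eqref{eq:step} and monotonicity in $a$,
\[
\Psi_t(2^{m+1})\le\Psi_{t-r}(2^m),\qquad\Psi_t(2^{m+2})\ge\Psi_{t+r}(2^{m+3}).
\]
Averaging over $r$ and summing over the multiples $t$ of $2^j$ gives
\begin{equation}\label{eq:ent}
\sum_{t\in2^j\mathbb Z}\bigl(\Psi_t(2^{m+1})-\Psi_t(2^{m+2})\bigr)\le2^{-j}\Delta_m .
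\end{equation}
The halvings of level $j$ take place at distinct multiples of $2^j$. Combining \eqref{eq:error}, Lemma~\ref{lem:one}, \eqref{eq:info} and \eqref{eq:ent} by Cauchy--Schwarz,
\[
n\,\Ex[\mathrm{error}]\le\sqrt{8b}\sum_{j\ge0}\sum_{m\ge j}2^{(j-m)/2}\Delta_m\le C\sqrt b\,\psi(1).
\]
The lemma follows from \eqref{eq:budget} and $n=b2^h$.\qed

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}
Let $b_0$ be the least even integer above $C_0v^2\eps^{-2}\log^2(v\ell/\eps)$, with $C_0$ large. If $n\le2b_0$, keep everything. Otherwise set $m=n$ if $n\le2b_0d$, and $m=b_0d$ if not. Choose $h$ with $b_0\le m/2^h<2b_0$, and let $b=2\lfloor m/2^{h+1}\rfloor$. Then $h\le\ell+1$ and $b_0\le b<2b_0$.

We first reduce the stream to $b2^h$ items. If $m=n$, ignore the last $n-b2^h$ items, at an error of at most $2/b_0$. Otherwise, pass on a uniformly random set of $b2^h\ge b_0d/2$ rounds, at an expected error of at most $C/\sqrt{b_0}$ by (F2). Then run delayed halving on the reduced stream. The two stages use independent coins, so each may be regarded as part of the adversary facing the other. By Lemma~\ref{lem:halving}, the total expected error is at most $Cv\log(b_0\ell)/\sqrt{b_0}\le\eps$. The sampler is oblivious and has size $O(b_0\ell)$.\qed

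\section{Lower Bounds from Gaussian Selection}\label{sec:gauss}

This section proves Theorem~\ref{thm:main}, Part 2, and Theorem~\ref{thm:square}. Both rest on the next lemma, which is proved in Appendix~\ref{sec:app}. Let $\mathsf Q$ be the law on $\mathbb R^2$ with independent coordinates $N(-\frac12,\frac34)$ and $N(\frac1{\sqrt2},\frac12)$, where the second parameter is the variance.

\begin{lemma}[Exact Selection]\label{lem:select}
There are a universal constant $M$ and a randomized rule with the following property. Given independent standard Gaussian vectors $Z_1,\dots,Z_M\in\mathbb R^2$, the rule selects an index $i$ such that $Z_i\sim\mathsf Q$, and $i$ is uniform and independent of $Z_i$.
\end{lemma}

\subsection{A Field That Is Unbiased on the Held Items}
Fix an integer $D\ge1$. Let $b$ be the largest power of two that is at most $(D/(640\eps))^2$, and let $\eta=1/(2\sqrt b)$. Then
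\begin{equation}\label{eq:b}
D\le\sqrt b,\qquad\frac{D}{80\sqrt b}\ge8\eps,\qquad b\ge c\,\frac{D^2}{\eps^2}.
\end{equation}

\begin{definition}[Plan]
A \emph{plan} is a complete $(M+1)$-ary tree of depth $D$ in which each node $u$ has an integer level $j(u)\ge0$. Levels strictly decrease away from the root, and each leaf is at least $\log(8b)$ levels below its parent. One child of each internal node is marked as \emph{plain}.
\end{definition}

Fix a plan and a schedule. For each node $u$ and each block $P$ of level $j(u)$, we define a random field $G^u$ on $P$ and a partition of $P$ into \emph{cells}, on each of which $G^u$ is constant. A cell is \emph{held} if it contains a round that is held at the end of $P$. All the random variables introduced below are independent, and together they form the \emph{seed}.

\begin{center}
\fbox{\parbox{.94\textwidth}{
\begin{center}\textbf{The Field $G^u$ on the Block $P$}\end{center}
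\begin{enumerate}
\item If $u$ is a leaf, then $P$ is a single cell, and its value is a standard Gaussian.
\item If $u$ is internal and $P$ is crowded, copy the field and the cells of the plain child.
\item Otherwise, let $B$ be the first half of $P$, and let $u_1,\dots,u_M$ be the other children.
\begin{enumerate}
\item For each $i$, list the values of $G^{u_i}$ on its held cells in $B$. Pad the list to length $b$ with standard Gaussians, and let $Y_i$ be its average. Draw $\xi_i\sim N(0,2\eta^2)$.
\item Select $i$ by applying Lemma~\ref{lem:select} to the vectors $(\sqrt b\,Y_i,\ \xi_i/(\sqrt2\eta))$.
\item Set $G^u=G^{u_i}+\xi_i\mathbf 1_B$ on $P$, with the cells of $u_i$.
\end{enumerate}
\end{enumerate}}}
\end{center}

Given the seed, everything in this definition is determined by the schedule up to the end of $P$. The \emph{path of round $t$} starts at the root and moves, at each node, to the child chosen on the block containing $t$. Let $A_t$ be the number of internal nodes on this path whose block containing $t$ is not crowded.

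\begin{lemma}\label{lem:field}
Fix a plan and a schedule. Let $G$ be the field of the root on a block $P$, and let $p_t=\Pr[G_t>0]$.
\begin{enumerate}
\item For all $t\in P$ we have $p_t\ge\frac12$, with equality if $t$ is held at the end of $P$.
\item $\sum_{t\in P}(p_t-\frac12)\ge\frac1{40\sqrt b}\sum_{t\in P}\Ex A_t$.
\item The path of a fixed round is a Markov chain. It moves to the plain child at a crowded block, and to a uniformly random other child at an uncrowded one.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{skeleton} of $(u,P)$ is the collection of the paths from $u$ of all rounds of $P$. It determines the cells. Let $u$ have height $e$, and let $\mathcal S$ be the set of held cells. We claim that, conditioned on the skeleton, $G=G^u$ is Gaussian and satisfies:
\begin{itemize}
\item[(a)] The values $G_y$, $y\in\mathcal S$, are independent standard Gaussians.
\item[(b)] $\Cov(G_t,G_y)\ge0$ for $t\in P$ and $y\in\mathcal S$, and $\sum_{y\in\mathcal S}\Cov(G_t,G_y)\le1$.
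\item[(c)] $\sum_{t\in P}\Cov(G_t,G_y)\le|y|+\eta^2|P|$ for $y\in\mathcal S$.
\item[(d)] $0\le\Ex G_t\le e\eta$ and $1\le\mathrm{Var}\,G_t\le1+e\eta^2$. Moreover, $\sum_t\Ex G_t\ge\frac\eta4\sum_tA_t$, with $A_t$ counted from $u$.
\end{itemize}
We use induction on $e$; the claim is immediate for leaves. The field of a child is independent across its blocks, and (a)--(c) are preserved when cells cease to be held. So, given its skeletons, the field of each child satisfies the claim on all of $P$, with height $e-1$ and with $|P|/2$ in place of $|P|$ in (c). This settles the crowded case.

Suppose $P$ is not crowded, and condition on the skeletons of all the children. By (a), the $M$ input vectors of the selection rule are independent standard Gaussians. Hence the selected index is uniform and independent of these skeletons, which proves Part 3.

Consider one child, with field $G$ and variables $Y,\xi$. For $t\in B$ put
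\[
r_t=\sum_{y\in\mathcal S,\ y\subseteq B}\Cov(G_t,G_y)=\frac{\Cov(G_t,Y)}{\mathrm{Var}\,Y}\in[0,1].
\]
Note that $r_t=1$ on held cells. Write $G_t=R_t+r_tY$. The Gaussian vector $R$, together with the field on $P\setminus B$, is independent of all inputs to the selection rule. So conditioning on this child being selected has only one effect: $Y$ and $\xi$ become independent with laws
\[
Y\sim N(-\eta,\tfrac1b-\eta^2),\qquad\xi\sim N(\eta,\eta^2).
\]
The new field on $B$ is $G'_t=R_t+r_tY+\xi$, which is Gaussian. The sum $Y+\xi$ has the law $N(0,1/b)$ that $Y$ had before, and therefore (a) is preserved. For $s,t\in B$,
\begin{equation}\label{eq:update}
\Ex G'_t=\Ex G_t+\eta(1-r_t),\qquad
\Cov(G'_s,G'_t)=\Cov(G_s,G_t)+\eta^2(1-r_sr_t),
\end{equation}
where the moments of $G$ are those before the selection. The sum in (b) becomes at most $r_t+b\eta^2(1-r_t)\le1$. The sum in (c) grows by at most $\eta^2|P|/2$. The pointwise bounds in (d) follow from \eqref{eq:update}. Finally, cells have at most $|P|/(8b)$ rounds, so (c) for the child gives
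\[
\sum_{t\in B}r_t\le b\left(\frac{|P|}{8b}+\frac{\eta^2|P|}2\right)=\frac{|P|}4 .
\]
Hence the sum of the means grows by at least $\eta|P|/4$. The resulting law depends only on the selected child and its skeletons, and the induction is complete.

At the root, (d) and \eqref{eq:b} show that each $G_t$ has conditional mean $\mu_t\in[0,1]$ and conditional variance in $[1,2]$. It is therefore positive with conditional probability at least $\frac12+\mu_t/5$. Averaging over the skeleton proves Parts 1 and 2.
\end{proof}

\subsection{From Patterns to Families}\label{sec:family}
Let $L\le\ell$, and consider schedules on $2^L$ rounds. Suppose that to each schedule $I$ and each $\theta\in[N]$ we assign a pattern $f^{\theta,I}\in\{0,1\}^{2^L}$. Take as the domain all histories $(t;I_1,\dots,I_{t-1})$, and as the family all the sets
\[
E_{\theta,I}=\{(t;I_1,\dots,I_{t-1}):f^{\theta,I}_t=1\}.
\]
The adversary simply presents the current history. If the sampler plays $I$, then the trace of $E_{\theta,I}$ on the stream is $f^{\theta,I}$. We record three observations.

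\paragraph{Littlestone Dimension.} Every set has at most $2^L\le d$ points, so the Littlestone dimension is at most $d$.

\paragraph{VC Dimension.} A shattered set of $s$ points is contained in some member of the family, so its points are histories of one schedule. Let $T$ be the set of their rounds and $t=\max T$. The pairs $(\theta,I)$ for which $I$ extends the history at $t$ and $f^{\theta,I}_t=1$ must produce $2^{s-1}$ patterns on $T$. We call these the \emph{live patterns}, and we will bound their number.

\paragraph{Longer Streams.} To play $n\ge2^L$ rounds, cut them into $2^L$ phases whose lengths differ by at most one, and repeat one item throughout each phase. Regard a phase as held if one of its rounds is held. This gives a schedule on $2^L$ rounds of no larger size, and each phase occupies at least a $2^{-L-1}$ fraction of the stream.

\subsection{Proof of Theorem~\ref{thm:main}, Part 2}
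Let $D=\lfloor c_0v\rfloor$ for a small constant $c_0$. By taking the constant in the hypothesis large, we may assume that $\log(1/\eps)\le D$. Then $w=D+\log(4b)\le7D\le\ell$. Put $K=\lfloor\ell/w\rfloor$ and $L=Kw$. We defeat every sampler of size
\[
k\le bKD/4,
\]
and the right-hand side is at least $cv^2\ell/\eps^2$.

\paragraph{The Plans.}
For $g=1,\dots,K$, plan $g$ has its internal nodes of depth $a$ at level $gw-a$, and its leaves at level $(g-1)w$. Its \emph{top blocks} are the blocks of level $gw$. Each top block consists of $2^w$ cells, and after rescaling, the constructions on all top blocks of all plans are the same. So one seed can serve them all.

On a top block, the field depends on the schedule only through a \emph{record}. The record specifies, for each of fewer than $2^D$ blocks, whether it is crowded and which cells of its first half are held at its end. There are at most $2^{2^{2w}}$ records. By Hoeffding's inequality and a union bound, we can fix $N=O(2^{2w}/\eps^2)=2^{O(D)}$ seeds with the following property. For every record that occurs and every round $t$, the fraction of seeds with $G_t>0$ is within $\eps$ of $p_t$.

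\paragraph{The Patterns.}
Fix a schedule. The \emph{gain} of a top block $P$ is $\sum_{t\in P}(p_t-\frac12)$, computed in its own plan. We tile each top block by top blocks, recursively. A top block of plan $1$ is its own tile. A top block of plan $g>1$ is its own tile if its gain is at least the total gain of the tilings of its sub-blocks of plan $g-1$. Otherwise it uses those tilings. Each tiling is determined by the end of its block.

This gives a tiling of $[2^L]$. Let $f^{\theta,I}_t=\mathbf 1[G_t>0]$, where $G$ is the field of the tile containing $t$ under seed $\theta$. From now on $p_t$ also refers to that tile.

\paragraph{The Error.}
By Lemma~\ref{lem:crowd}, a random round lies in at most $KD/2$ crowded blocks in expectation. The plans have disjoint sets of internal levels, so in some plan the average of $A_t$ is at least $D/2$. The total gain of our tiling is at least the total gain of the top blocks of any one plan. By Lemma~\ref{lem:field} and \eqref{eq:b},
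\[
2^{-L}\sum_t\bigl(p_t-\tfrac12\bigr)\ge\frac{D}{80\sqrt b}\ge8\eps .
\]
All the terms are nonnegative, so the average of $p_t$ over the actual stream is at least $\frac12+4\eps$. On the final sample, $p_t=\frac12$. Thus, on average over $\theta$, the frequency of $E_{\theta,I}$ is at least $\frac12+3\eps$ in the stream and at most $\frac12+\eps$ in the sample. For every schedule, some $\theta$ therefore gives error at least $2\eps$.

\paragraph{The VC Dimension.}
Take $s,T,t$ as in Section~\ref{sec:family}. Let $P_g$ be the top block of plan $g$ containing $t$, and let $P_0=\{t\}$. Consider a live pattern in which the tile containing $t$ is $P_g$. On the rounds before $P_g$, the pattern comes from tilings completed before $t$, and its value at each such round depends only on $\theta$. On $P_{g-1}$, which is the cell of $t$, it equals $1$. On the remaining rounds up to $t$, it is determined by $\theta$ and the path of $t$, since every other relevant choice was made before $t$.

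At most $s$ values of $g$ have $T\cap(P_g\setminus P_{g-1})\ne\emptyset$, and each contributes at most $N(M+1)^D$ patterns. For the other values, the pattern is determined by $\theta$ and $T\cap P_g$, which leaves at most $Ns$ possibilities. Hence $2^{s-1}\le2sN(M+1)^D$. So $s=O(D)$, and $s\le v$ if $c_0$ is small enough.\qed

\subsection{Proof of Theorem~\ref{thm:square}}
Let $L=\ell$, and let $D=\Theta(\log\ell)$ be the largest integer with $(M+1)^{D+1}\le\sqrt\ell$. Put $q=\log(8b)=O(\log\ell)$. We defeat every oblivious sampler of size $k\le b\ell/8$, which suffices by \eqref{eq:b}.

\paragraph{The Plan.}
Number the nodes of the tree $0,1,2,\dots$ in preorder, and let $\pi(u)$ be the number of $u$. Draw a uniform integer $J\in(\ell/2,\ell]$, and set $j(u)=J-q\,\pi(u)$. These levels are positive for large $\ell$. Choose the plain child of each node uniformly and independently. Draw a single seed, and let $f^I_t=\mathbf 1[G_t>0]$, where $G$ is the field of the root.

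Each outcome of these draws gives a family as in Section~\ref{sec:family}, with $N=1$. Only finitely many families arise. Let $\E$ be their union, placed on disjoint domains. The adversary makes the draws and plays in the corresponding domain.

\paragraph{The Error.}
The sampler is oblivious, so we may fix its schedule before making the draws. By Part 3 of Lemma~\ref{lem:field} and the choice of the plain children, the path of any round is a uniformly random branch, independent of $J$. So the node at a given depth on this path has any given level with probability at most $2/\ell$. By Lemma~\ref{lem:crowd}, the average over $t$ of $\Ex A_t$ is at least
\[
D-D\cdot\frac2\ell\cdot\frac{2k}b\ge\frac D2 .
\]
As before, the set with trace $f^I$ has expected frequency at least $\frac12+4\eps$ in the stream, and exactly $\frac12$ in the sample.

\paragraph{The VC Dimension.}
A shattered set lies in one of the domains, so fix the draws and take $s,T,t$ as before. A live pattern is determined by the leaf $\lambda$ at which the path of $t$ ends. Fix a round $r\in T$. Call a node $u$ \emph{open} if $r$ and $t$ lie in the same block of level $j(u)$. The open nodes form an initial segment of the preorder.

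If $\lambda$ is open, then $r$ and $t$ share a cell, so the pattern equals $1$ at $r$. Otherwise, let $u$ be the first node on the path to $\lambda$ that is not open. The block of $u$ containing $r$ ended before $t$, and the offsets $\xi$ added above $u$ are specified by the path to $u$. So $u$ determines the value at $r$.

Such a node $u$ is either the root, or a child of a node on the path to the last open node. There are at most $(M+1)D$ possibilities, and the leaves below each of them form an interval of the preorder. Thus the leaves split into at most $(M+1)D+1$ intervals, on each of which the value at $r$ is constant. Taking the common refinement over $r\in T$ gives $2^{s-1}\le s(M+1)D+1$. Hence $s=O(\log D)=O(\log\log\ell)$.\qed

\section{The Iterated Logarithm}\label{sec:lil}

We prove Theorem~\ref{thm:tri}. Part 1 and the upper bound in Part 2 follow from Theorem~\ref{thm:main}. For Part 3, present $n$ shattered points and consider the set of those that are not in the final sample.

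For the remaining lower bound we attack $\mathcal T_1$. For each $n$ the attack uses only finitely many real numbers, so by (F3) it applies to every family of infinite Littlestone dimension. Below, $\eps$ is fixed, and the $o(1)$ terms tend to zero as $n\to\infty$, uniformly over schedules. Set
\[
\kappa=25\eps,\qquad L=\lfloor\log n\rfloor,\qquad R=\lfloor\sqrt L/2\rfloor,\qquad b=\left\lfloor\frac{\ln R}{2\kappa^2}\right\rfloor .
\]
We show that every oblivious sampler of size $k\le bR^2/16$ has expected error greater than $\eps$.

\subsection{The Adversary}
Translate the dyadic grid by a uniform element of $[2^L]$. Draw a uniform $a\in\{0,\dots,R-1\}$, and call the levels $a+R,a+2R,\dots,a+R^2$ \emph{active}. Draw independent uniform signs $s_t\in\{\pm1\}$ for $t\in[n]$. At the end of each block $P\subseteq[n]$ of an active level, \emph{mark} $P$ using an independent coin with success probability
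\[
\pi_P=\begin{cases}(1-\kappa)/R&\text{if $P$ is crowded,}\\[2pt]
\min\{1,\Lambda_P/R\}&\text{otherwise,}\end{cases}
\qquad\text{where}\quad\Lambda_P=\prod_{y\in S_P}(1-\kappa s_y).
\]
Let $F$ be the set of rounds $t$ that have $s_t=1$ and lie in a marked block.

The adversary can make $F$ the trace of a half-line. Call a round \emph{pending} if its sign is $+1$ and it is not yet in a marked block. The adversary keeps the items of the rounds already in $F$ below all pending items, and keeps the pending items in decreasing order of arrival. If $s_t=-1$, it presents the point $1$. If $s_t=1$, it presents the midpoint between the largest item already in $F$ (or $0$) and the smallest pending item (or $1$). When a block is marked, its pending rounds are the most recent ones, so their items are the smallest pending items. Moving them to $F$ preserves the invariant.

\subsection{Analysis}
Fix the schedule, which is independent of the adversary's coins. We compare the probability that no block containing a round is marked, given that its sign is $+1$, for a held round and for a random round.

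\paragraph{A Held Round.}
Let $t\in I_n$. Condition on the grid, on $a$, and on $s_t=1$. For each active block $P\ni t$ we have $\Ex\pi_P\le1/R$, and $\Ex\pi_P\le(1-\kappa)/R$ if $t$ is in the first half of $P$. (Put $\pi_P=0$ if $P\not\subseteq[n]$.) Each $1-\pi_P$ is a nonnegative nondecreasing function of the signs. By Harris's inequality \cite{Har}, such functions satisfy $\Ex\prod(1-\pi_P)\ge\prod\Ex(1-\pi_P)$. Over the random grid, the events that $t$ lies in the first half of its block are independent across levels, and each has probability $\frac12$. So no block containing $t$ is marked with probability at least
\begin{equation}\label{eq:held}
\left(1-\frac{1-\kappa/2}{R}\right)^R\ge\frac{1+\kappa/2}{e}-o(1).
\end{equation}

\paragraph{A Random Round.}
Let $t$ be uniform in $[n]$. Active blocks have length at most $\sqrt n$, so with probability $1-o(1)$ all $R$ active blocks containing $t$ lie in $[n]$. If such a block $P$ has level $j$ and is not crowded, then $S_P$ meets the block of level $j-R$ containing $t$ with probability at most $b2^{-R}$. Since $Rb2^{-R}=o(1)$, we may assume that this happens at no level. Then the sets $S_P$ of the uncrowded blocks are pairwise disjoint and avoid $t$. So the $R$ marking events are independent of each other and of $s_t$.

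For an uncrowded block, $\Ex\Lambda_P=1$ and $\Ex\Lambda_P^2\le e^{\kappa^2b}\le\sqrt R$. Since $\min\{1,z\}\ge z-z^2$, we get $\Ex\pi_P\ge(1-R^{-1/2})/R$. Let $\beta$ be the fraction of the $R$ blocks that are crowded. By Lemma~\ref{lem:crowd} and the choice of $a$, we have $\Ex\beta\le2k/(bR^2)\le1/8$. Hence no block containing $t$ is marked with probability at most
\begin{equation}\label{eq:random}
\Ex\,e^{-1+\kappa\beta}+o(1)\le\frac{1+2\kappa\,\Ex\beta}{e}+o(1)\le\frac{1+\kappa/4}{e}+o(1).
\end{equation}

By \eqref{eq:held} and \eqref{eq:random}, the expected frequency of $F$ in the stream exceeds its expected frequency in the sample by at least $\kappa/(8e)-o(1)>\eps$.\qed

\section{One Order and Two Orders}

We prove the two halves of Theorem~\ref{thm:orders}.

\subsection{A Bounded Sample on the Line}
Let $g=\lfloor\eps n/2\rfloor$. If $g=0$, keep everything. Otherwise, sort all the items seen so far, breaking ties by time of arrival. The sampler maintains the invariant that every run of consecutive deleted items in this order has length less than $g$. It inserts each new item, which preserves the invariant. It then deletes held items, one at a time, for as long as some deletion preserves the invariant.

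After this, each held item and its two adjacent runs together contain at least $g$ items. No item is counted more than twice, so at most $2n/g\le8/\eps$ items are held.

At the end, let $r=\lfloor n/g\rfloor$, and cut the sorted stream after the ranks $\lfloor in/r\rfloor$ for $1\le i<r$. Each piece has at least $g$ items and so contains a held item. Keep exactly one from each piece. If a half-line ends in piece $i$, both of its frequencies lie in $[(i-1)/r,i/r]$. The error is therefore at most $1/r\le\eps$.\qed

\subsection{A Logarithmic Bound in the Plane}
Let $L=\lfloor\log n\rfloor$. We may assume $k\le\sqrt n$, since $\sqrt n\ge c\,\eps^{-1}\log n$. The adversary plays each block $P\subseteq[2^L]$ inside an open axis-parallel rectangle. At the end of $P$, call a point $(a,a')$ of the rectangle \emph{free} if it shares no coordinate with an item of $P$, and every held item $(x,y)$ of $P$ satisfies $x<a\iff y<a'$. Let $g(P)$ be the maximum, over free points, of
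\[
\#\{\text{items of $P$ with }x<a\}-\#\{\text{items of $P$ with }y<a'\}.
\]
Points near the lower left corner show that $g(P)\ge0$.

A block with one round presents the center of its rectangle. A larger block $P$ plays its first half $B$ in the same rectangle. It then plays its second half $B'$ in a small rectangle around a point attaining $g(B)$, whose projections on the axes contain no coordinate of an item of $B$. Consequently
\begin{equation}\label{eq:super}
g(P)\ge g(B)+g(B').
\end{equation}
By induction, the held items of $P$ increase together in both coordinates, and each of them has $x$-rank at least its $y$-rank among the items of $P$. Indeed, $B'$ changes the two ranks of a held item of $B$ equally, and $B$ increases the difference of the ranks of an item of $B'$ by $g(B)$.

Let $s=|S_P|$. The $s$ held items of $B$ and the small rectangle split the deleted items of $B$, ordered by $x$, into at most $s+2$ runs. Take the longest run, and let $z$ be the last held item of $P$ to its left. Choose $a$ just to the right of the run. Choose $a'$ just above $z$, or near the bottom of the rectangle if there is no such $z$. This point is free, and the inequality between the ranks of $z$ gives
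\[
g(P)\ge\frac{|B|-s}{s+2}\ge\frac{|P|}{4(s+2)}\qquad\text{whenever }|P|\ge4k .
\]
At least $L/4$ levels have $|P|\ge4k$. By Lemma~\ref{lem:crowd}, at one of them the average of $|S_P|$ is at most $8k/L$. By \eqref{eq:super} and convexity,
\[
g([2^L])\ge\frac{2^L}{4(8k/L+2)} .
\]
Fill the remaining rounds with a point above and to the right of the initial rectangle. A maximizing free point defines two members of $\mathcal T_2$ that agree on the final sample, and whose frequencies in the stream differ by $g([2^L])/n$. So the error is always at least $1/(16(8k/L+2))$. This is at most $\eps$ only if $k\ge cL/\eps$.\qed

\appendix
\section{Exact Selection}\label{sec:app}

We use the following theorem of Strassen \cite[Theorem 11]{Str}. Let $\mu,\nu$ be probability measures on Polish spaces $\Omega,\Omega'$, and let $\Gamma\subseteq\Omega\times\Omega'$ be closed and nonempty. Suppose that
\[
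\nu(U)\le\mu\bigl(\{\omega:(\omega,z)\in\Gamma\text{ for some }z\in U\}\bigr)
\]
for every open $U\subseteq\Omega'$. Then some coupling of $\mu$ and $\nu$ is supported on $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\mathsf P$ be the standard Gaussian law on $\mathbb R^2$. Take $\mu=\mathsf P^{\otimes M}$ and $\nu=\mathsf Q$, and let $\Gamma$ be the relation ``$z$ is one of $z_1,\dots,z_M$''. We must check that
\begin{equation}\label{eq:hall}
\mathsf Q(U)\le1-(1-\mathsf P(U))^M .
\end{equation}
Both variances of $\mathsf Q$ lie in $[\frac12,1)$. Hence
\[
\rho=\sup\frac{d\mathsf Q}{d\mathsf P}<\infty\qquad\text{and}\qquad
\tau=\int\Bigl(\frac{d\mathsf P}{d\mathsf Q}\Bigr)^{3/2}d\mathsf Q<\infty .
\]
If $\mathsf P(U)\le1/(2\rho)$ and $M\ge2\rho$, the right-hand side of \eqref{eq:hall} is at least
\[
1-e^{-2\rho\mathsf P(U)}\ge\rho\,\mathsf P(U)\ge\mathsf Q(U).
\]
Otherwise, the complement $V$ of $U$ has $\mathsf P(V)\le1-1/(2\rho)$. H\"older's inequality gives $\mathsf Q(V)\ge\mathsf P(V)^3/\tau^2$. This is at least $\mathsf P(V)^M$ once $(1-1/(2\rho))^{M-3}\le\tau^{-2}$, and \eqref{eq:hall} follows.

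Conditioning the coupling on $(Z_1,\dots,Z_M)$ gives a randomized rule whose selected vector has law $\mathsf Q$. Apply this rule after permuting the inputs uniformly at random. The permuted list is independent of the permutation, so the original index of the selected vector is uniform and independent of its value.
\end{proof}

\end{document}
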